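# The Growth Rate of the Minimum Pseudoweight of Randomly Interleaved 3-Dimensional Turbo Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the minimum pseudoweight $w^{\rm AWGN}_{\min}$ of linear programming (LP) decoding of 3-dimensional turbo codes (3D-TCs) grows with the block length $N$. We treat the standard constituent encoders, terminated in the zero state, with a regular puncturing pattern and permeability rate $1$, $1/2$, $1/3$, or $1/4$. For uniformly random interleavers we prove that, with probability tending to one,
$$
\ln w^{\rm AWGN}_{\min}=\sqrt{\ln N\,\bigl(\ln\ln N-\ln\ln\ln N+O(1)\bigr)}.
$$
The upper bound holds for every pair of interleavers. In contrast, for random interleavers the minimum distance and the stopping distance exceed $\delta N$ with probability $1-O(\delta)$. We also make the graph-cover description of the LP polytope quantitative: each of its points is within $O(1/m)$, in every coordinate, of a pseudocodeword of cover degree $m$, uniformly in $N$ and in the interleavers. For random interleavers and fixed $\epsilon>0$, it follows that the least pseudoweight at cover degree $m\le N^{1-\epsilon}$ is of order $N/m$ in probability.

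**Index Terms.** 3D turbo codes, graph covers, LP decoding, pseudoweight, random interleavers, stopping distance.

## I. Introduction

The minimum distance of a conventional turbo code (TC) [1] is at most logarithmic in the block length, whatever the interleaver [2]. The 3-dimensional turbo code (3D-TC) of Berrou *et al.* [3] addresses this weakness by passing a fraction $\lambda$ of the parity bits through a third encoder, the *patch*. Rosnes and Graell i Amat [4] gave numerical evidence that the minimum distance $d_{\min}$ then grows linearly for $\lambda=1,1/2,1/3,1/4$, and noted that their method does not yield a formal proof. Linear growth of the stopping distance $h_{\min}$ for certain parameters was reported in [5].

Under the linear programming (LP) decoder of Feldman [6], the role of $d_{\min}$ on the additive white Gaussian noise (AWGN) channel is taken by the minimum pseudoweight $w^{\rm AWGN}_{\min}$. Pseudocodewords were described through finite graph covers by Vontobel and Koetter [7] for low-density parity-check (LDPC) codes, and by Rosnes [8] for TCs. The closest earlier work is that of Rosnes, Helmling, and Graell i Amat [9]. They proved that the rational points of the 3D-TC polytope are exactly the graph-cover pseudocodewords, and evaluated ensemble bounds for cover degree $2$. From experiments with up to $1504$ information bits, they concluded that $w^{\rm AWGN}_{\min}$ increases over that range, and that for good codes it is usually below $d_{\min}$ and $h_{\min}$. Its asymptotic behavior was not determined.

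In this work, we determine it for the encoders of [9], with zero termination and regular puncturing at the four values of $\lambda$ above. Define $\kappa>1$ by
$$
\kappa^2\ln\kappa=2\ln N. \tag{1}
$$
We prove that $w^{\rm AWGN}_{\min}\le(c\kappa)^\kappa$ for all interleavers, and that $w^{\rm AWGN}_{\min}\ge(\kappa/c)^\kappa$ for almost all of them, where $c$ is an absolute constant. Thus the typical minimum pseudoweight grows faster than every power of $\ln N$ and more slowly than every power of $N$. We also prove that $d_{\min}$ and $h_{\min}$ are linear in probability, so the gap observed in [9] widens to a factor $N^{1-o(1)}$ for random interleavers.

Furthermore, we strengthen the graph-cover theorem of [9] by giving the optimal order of approximation at each cover degree. This lets us find the order of the minimum pseudoweight as a function of the degree. For random interleavers, covers of degree $N^{1-o(1)}$ are needed to see its true growth. All results are asymptotic, and the constants are too large to be informative at practical block lengths.

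Some other work is related to ours. For regular LDPC codes, the canonical completion of [7] gives a sublinear upper bound on the pseudoweight, and tree arguments give lower bounds that are exponential in the girth [6], [10]. Girth arguments for LP decoding of repeat-accumulate codes appear in [11], [12]. Our upper bound combines the idea of completing a vector by decaying values [7] with the pairing of nearby inputs used in distance bounds [2], [13]. Our lower bound is a tree argument in which a long stretch of the patch counts as a single move. Cycles are controlled by revealing the interleavers step by step, as in Broder and Shamir [14].

The paper is organized as follows. Sections II and III fix the code and the decoder. Section IV treats graph covers. The growth law is given in Section V, and the stopping distance and the role of the cover degree in Section VI. Section VII concludes, and the longer proofs are in the appendices.

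## II. Coding Scheme

An input of length $K$ is encoded by $C_{\rm a}$ and, after an interleaver $\Pi$, by $C_{\rm b}$. Both encoders have generator $(1+D+D^3)/(1+D^2+D^3)$. Their input $u_t$, parity $p_t$, and register sequence $s_t$ satisfy
$$
u_t=s_t+s_{t-2}+s_{t-3},\qquad p_t=s_t+s_{t-1}+s_{t-3}\pmod 2. \tag{2}
$$
Let $\lambda=1/q$ with $q\in\{1,2,3,4\}$ and $q\mid K$. The parity bits of both encoders at times divisible by $q$ are permuted by an interleaver $\Pi_{\rm c}$ of length $N_{\rm c}=2K/q$. They then enter the patch $C_{\rm c}$, which has generator $1/(1+D^2)$. The case $q=4$ is the pattern $[11000000]$ of [9].

The codeword consists of the input, the remaining parity bits, and the patch output, so $N=3K$. As in the enumerators of [9, Sec. V], all three encoders start and end in the zero state. The dimension is therefore at least $K-8$.

These assumptions hold throughout, and $N$ is assumed to exceed an absolute constant. *Random interleavers* are independent uniform permutations. The constants $c$, $c_0$, $c_1$, and those implied by $O(\cdot)$ are absolute, and $c$ may change from one statement to the next.

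We use two kinds of constituent codewords.

- A *pair codeword* has input $D^s+D^t$ with $s<t$, where $7\mid t-s$ for $C_{\rm a},C_{\rm b}$ and $2\mid t-s$ for $C_{\rm c}$. Its path differs from the all-zero path only in sections $s,\dots,t$.
- A *basic codeword* of $C_{\rm a}$ or $C_{\rm b}$ has input $D^t(1+D^2+D^3)$ and parity $D^t(1+D+D^3)$, where $0\le t\le K-4$. Every parity position is a one in some basic codeword.

## III. LP Decoding and Trellis Flows

We keep only the trellis edges that lie on codeword paths. A section has at most $16$ edges, one of which is the *null edge* of the all-zero path. A flow on a trellis gives each input and output bit a value, namely the total flow on the edges where that bit is $1$.

A *link* is a bit shared by two trellises. There are $K$ *information links* and $N_{\rm c}$ *patch links*. For flows $\mathbf f$ on the three trellises, the *mismatch* $\Delta\mathbf f$ is a vector indexed by the links. On an information link it is the value in $C_{\rm a}$ minus the value in $C_{\rm b}$. On a patch link it is the value in $C_{\rm c}$ minus the value in $C_{\rm a}$ or $C_{\rm b}$. Let $\mathbf y(\mathbf f)\in\mathbb R^N$ list the values of the transmitted bits, with the input read from $C_{\rm a}$.

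The LP decoder of [9] minimizes the log-likelihood cost over
$$
\mathcal Q=\{\mathbf y(\mathbf f):\ \mathbf f\ge0\text{ is a unit flow on each trellis},\ \Delta\mathbf f=0\}.
$$
By [9, Sec. VI], $w^{\rm AWGN}_{\min}$ is the minimum, over all nonzero $\mathbf y\in\mathcal Q$, of
$$
w^{\rm AWGN}(\mathbf y)=\frac{\|\mathbf y\|_1^2}{\|\mathbf y\|_2^2}\ \ge\ \frac{\|\mathbf y\|_1}{\|\mathbf y\|_\infty}. \tag{3}
$$

A *reduced flow* $\mathbf z$ is a real vector on the non-null edges that is conserved at every nonzero state. It extends uniquely to a flow of any prescribed value $m$, by giving each null edge $m$ minus the sum of $\mathbf z$ over its section. Null edges affect neither $\Delta$ nor $\mathbf y$. Hence
$$
\mathbf z\ge0,\quad\Delta\mathbf z=0,\quad\|\mathbf z\|_\infty\le1/16\quad\Longrightarrow\quad\mathbf y(\mathbf z)\in\mathcal Q. \tag{4}
$$
Also, $\|\mathbf y(\mathbf z)\|_1\le2\|\mathbf z\|_1$. We identify a constituent codeword with the reduced flow of its path.

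Let $\mathbf f^*$ be the average of all codeword paths in each trellis. By linearity of the encoders, it is uniform on each section, so $\mathbf f^*\ge1/16$ on every edge. No link bit is identically zero in either of its constituent codes. Thus every link has value $1/2$ on both sides, and $\Delta\mathbf f^*=0$.

**Lemma 1.** *For every pair of interleavers and every real vector $\mathbf d$ on the links, the following hold.*

1. *There is a reduced flow $\mathbf z$ with $\Delta\mathbf z=\mathbf d$ and $\|\mathbf z\|_\infty\le c_0\|\mathbf d\|_\infty$. It is integral if the entries of $\mathbf d$ are multiples of $4$.*
2. *There is a reduced flow $\mathbf z\ge0$ with $\Delta\mathbf z=\mathbf d$, $\|\mathbf z\|_\infty\le c_0\|\mathbf d\|_\infty$, and $\|\mathbf z\|_1\le c_0N\|\mathbf d\|_\infty$.*

*Proof.* For a position $t$ of $C_{\rm a}$, let $(t',t'')$ be $(t+7,t+14)$ or $(t-7,t-14)$, chosen inside the block. Add the pair codewords on $\{t,t'\}$ and $\{t,t''\}$, subtract the one on $\{t',t''\}$, and divide by $2$. The result has input value $1$ at $t$ and $0$ elsewhere, and it is supported within $14$ sections of $t$. The same construction with step $2$ works in $C_{\rm c}$.

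Use the flows in $C_{\rm a}$ to produce $\mathbf d$ on the information links. Then use those in $C_{\rm c}$ to correct the patch links. Each section meets a bounded number of these flows, and each of the two rounds divides by $2$ once. This proves part 1.

For part 2, add $16\|\mathbf z\|_\infty\mathbf f^*$, restricted to the non-null edges, and enlarge $c_0$. ∎

## IV. Finite Graph Covers

A degree-$m$ cover consists of $m$ copies of each trellis. At each link, a permutation matches the $m$ copies on one side with those on the other. Averaging a codeword of a cover over the copies gives a *pseudocodeword of degree $m$*. We use three facts from [9].

- The vertices of $\mathcal Q$ are rational, and the rational points of $\mathcal Q$ are exactly the pseudocodewords of all degrees [9, Prop. 2].
- If $\mathbf f\ge0$ is an integral flow of value $m$ on each trellis and $\Delta\mathbf f=0$, then $\mathbf y(\mathbf f)/m$ is a pseudocodeword of degree $m$ [9, App. B]. Indeed, one splits each flow into $m$ paths and matches ones with ones at every link.
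- The stopping sets are exactly the supports of pseudocodewords [9, Prop. 3]. Thus $h_{\min}$ is the least support size of a nonzero pseudocodeword.

### A. Approximation at a Given Degree

**Proposition 1.** *For every pair of interleavers, every $m\ge1$, and every $\mathbf y\in\mathcal Q$, there is a pseudocodeword $\boldsymbol\omega$ of degree $m$ with $\|\boldsymbol\omega-\mathbf y\|_\infty\le c/m$.*

*Proof.* See Appendix A. ∎

The order $1/m$ is optimal, because the entries of $\boldsymbol\omega$ are multiples of $1/m$. In [9], the degree is a common denominator of a flow, and no bound on it is given. For LDPC codes, rounding to even vectors was used in [15] to approximate rays of the fundamental cone. Here rounding breaks the agreement between the trellises, and Lemma 1 restores it with an error independent of $N$.

### B. The Active Subgraph

Let $G$ have a vertex $({\rm x},t)$ for each section $t$ of each trellis ${\rm x}\in\{{\rm a,b,c}\}$. *Chain edges* join $({\rm x},t)$ to $({\rm x},t+1)$ for ${\rm x}={\rm a,b}$, and $({\rm c},t)$ to $({\rm c},t+2)$. They form four paths, called *chains*. Each link is an edge joining the two sections that share it. The *turbo vertices* are those with ${\rm x}={\rm a,b}$, and a *turbo edge* is an edge between two turbo vertices. A walk is *nonbacktracking* if it never uses the same edge twice in succession.

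A degree-$m$ cover gives a covering graph $\tilde G$ of $G$. Fix a codeword of the cover, with pseudocodeword $\boldsymbol\omega$. Every edge of $\tilde G$ then carries a value. A link carries its bit, and a turbo chain edge carries the state between its two sections. A patch chain edge from $t$ to $t+2$ carries output bit $t$.

The edges with nonzero value are *active*, and together with their ends they form a graph $\tilde H$. A maximal path of active chain edges is called an *event* in a turbo chain and a *run* in a patch chain.

**Lemma 2.** *The graph $\tilde H$ has the following properties.*

1. *Every patch vertex has degree $2$. Every turbo vertex lies on an event, and both ends of an event carry an active information link. In particular, every turbo vertex meets at least two active turbo edges.*
2. *Every event carries at least three active links. Among any $28$ consecutive vertices of an event, at least one carries an active link.*
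3. *Every nonbacktracking walk with $57$ vertices along active turbo edges meets a vertex of degree at least $3$.*
4. *$\tilde H$ has at most $58m\|\boldsymbol\omega\|_1$ vertices, and some vertex of $G$ has at least $m\|\boldsymbol\omega\|_\infty$ lifts in $\tilde H$.*

*Proof.* 1) The at most three values at a patch vertex sum to zero modulo $2$. At a turbo vertex, (2) gives $u_t=p_t=0$ if both adjacent states are zero, and $u_t=1$ if exactly one of them is zero.

2) An event with only two input ones is a pair codeword. It has at least eight sections, and by (2) its first four parity bits are ones. Since $q\le4$, one of them is a patch link.

Next, suppose that $28$ consecutive sections of an event have input zero. Since $1+D^2+D^3$ is primitive, the state runs periodically through all seven nonzero states. The multiples of $q$ among these sections cover all residues modulo $7$. At one of them, $p_t=s_{t-1}+s_{t-2}=1$.

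3) Suppose that all vertices of the walk have degree $2$. By part 2, the walk cannot traverse an entire event, so it uses at most one link. On each side of that link it has at most one end vertex of an event and at most $27$ inner vertices. It therefore has at most $56$ vertices.

4) Let $n_u$, $n_p$, and $n_o$ count the active information links, the active patch links, and the ones in the patch output. By part 1, $n_p\le2n_o$, and there are at most $2n_o$ patch vertices. By parts 1 and 2, there are at most $28(2n_u+n_p)$ turbo vertices. The total is at most $58(n_u+n_o)\le58m\|\boldsymbol\omega\|_1$. Finally, a section in which a transmitted bit is $1$ belongs to $\tilde H$. ∎

## V. Growth of the Minimum Pseudoweight

Let $t_{\rm LP}$ be the largest $t$ such that, on the binary symmetric channel, the transmitted codeword is the unique LP optimum for every pattern of at most $t$ errors. The following is our main result.

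**Proposition 2.** *Let $\kappa$ be given by (1).*

1. *For every pair of interleavers, both $w^{\rm AWGN}_{\min}$ and $t_{\rm LP}$ are at most $(c\kappa)^\kappa$.*
2. *For random interleavers, with probability at least $1-N^{-1/5}$, both are at least $(\kappa/c)^\kappa$. In that case,*
$$
\bigl(\ln w^{\rm AWGN}_{\min}\bigr)^2=\ln N\,\bigl(\ln\ln N-\ln\ln\ln N+O(1)\bigr). \tag{5}
$$

Part 1 covers, in particular, the permutation polynomial interleavers searched in [9]. No interleaver design can improve on (5) except through the $O(1)$ term. The proposition rests on two lemmas.

**Lemma 3.** *For every pair of interleavers and every integer $1\le L<N_{\rm c}/2$, there are a set $S$ of $L$ coordinates and a vector $\mathbf r\ge0$ such that*
$$
(\mathbf 1_S+\mathbf r)/c\in\mathcal Q\qquad\text{and}\qquad\|\mathbf r\|_1\le B:=(c\kappa)^\kappa.
$$

*Proof.* See Appendix B. ∎

**Lemma 4.** *For random interleavers, with probability at least $1-N^{-1/5}$, every $\mathbf y\in\mathcal Q$ satisfies $\|\mathbf y\|_1\ge(\kappa/c)^\kappa\|\mathbf y\|_\infty$.*

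*Proof.* See Appendix C. ∎

*Proof of Proposition 2.* By the symmetry of $\mathcal Q$ [9, Prop. 1], we may assume that the all-zero codeword is sent. Up to a positive factor, the cost of $\mathbf y$ for an error set $E$ is $\|\mathbf y\|_1-2\sum_{i\in E}y_i$.

Apply Lemma 3 with $L=\lfloor B\rfloor+1$, which is $N^{o(1)}$. The resulting point has pseudoweight at most $(L+B)^2/L\le4L$. For $E=S$, its cost is at most $(B-L)/c<0$, so $t_{\rm LP}<L$. This proves part 1.

The lower bounds follow from Lemma 4, using (3) and the fact that the cost is at least $\|\mathbf y\|_1-2|E|\,\|\mathbf y\|_\infty$.

Together, the bounds give $\ln w^{\rm AWGN}_{\min}=\kappa\ln\kappa+O(\kappa)$. By (1), the square of this is $\ln N\,(2\ln\kappa+O(1))$, and $2\ln\kappa=\ln\ln N-\ln\ln\ln N+O(1)$. ∎

Informally, the scale arises as follows. Pair codewords let a mismatch pass between $C_{\rm a}$ and $C_{\rm b}$ without increasing its total mass, but every pass sends new mass to the patch. In the best trade-off, the mass grows by a factor of about $k$ between visits to the patch. The patch can divide the largest entry by $M$ at a cost of $M$ per unit of mass. With total weight $k^k$, successive visits can afford $M=k^k,k^{k-1},\dots,k$. The product of these factors is about $k^{k^2/2}$, and it reaches $N$ when $k\approx\kappa$.

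## VI. Stopping Distance and Cover Degree

**Proposition 3.** *For random interleavers and every $\delta>0$,*
$$
\Pr(d_{\min}\le\delta N)\le\Pr(h_{\min}\le\delta N)\le c\delta.
$$

*Proof.* See Appendix D. ∎

For regular patterns, this proves linear growth in probability, in line with the findings of [4], [5]. It does not give the numerical growth coefficients estimated there. With Proposition 2, it shows that $h_{\min}/w^{\rm AWGN}_{\min}=N^{1-o(1)}$ with probability tending to one.

Let $w^{(m)}_{\min}$ be the least AWGN pseudoweight of a nonzero pseudocodeword of degree $m$. This is the quantity bounded by the enumerators of [9, Sec. V].

**Proposition 4.** *For every pair of interleavers and every $m\ge1$,*
$$
w^{(m)}_{\min}\le cN/m+(c\kappa)^\kappa.
$$
*For random interleavers and $\delta>0$, with probability at least $1-c\delta-N^{-1/5}$,*
$$
w^{(m)}_{\min}\ge\max\{\delta N/m,\ (\kappa/c)^\kappa\}\qquad\text{for all }m\ge1.
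$$

*Proof.* The nonzero entries of a pseudocodeword of degree $m$ lie in $[1/m,1]$. Hence (3) gives $w^{(m)}_{\min}\ge h_{\min}/m$, an estimate of the kind used in [10]. The lower bound now follows from Propositions 2 and 3.

For the upper bound, put $L=\lceil N/m+B\rceil$. We show that $w^{(m)}_{\min}=O(L)$. If $L\ge N_{\rm c}/2$, or if $m$ is below a suitable constant, then $N=O(L)$ and any nonzero codeword suffices.

Otherwise, apply Proposition 1 to the point given by Lemma 3. The resulting $\boldsymbol\omega$ is bounded below on $S$ by a positive constant, so $\|\boldsymbol\omega\|_2^2=\Omega(L)$. Also, $\|\boldsymbol\omega\|_1=O(L+B+N/m)=O(L)$. ∎

Thus, for random interleavers and $m\le N^{1-\epsilon}$, the quantity $w^{(m)}_{\min}$ is of order $N/m$ in probability. Every fixed cover degree shows linear growth, although the true growth is subpolynomial. Degree $m=N$ suffices to reach the scale in (5).

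## VII. Conclusion

For zero-terminated 3D-TCs with the standard encoders and regular puncturing at $\lambda\in\{1,1/2,1/3,1/4\}$, we have shown that the minimum pseudoweight is $\kappa^\kappa e^{O(\kappa)}$, both for typical interleavers and for the best ones. The same holds for the number of worst-case errors that LP decoding corrects. For random interleavers, the minimum and stopping distances are linear in probability, and the minimum pseudoweight at cover degree $m$ decreases like $N/m$ for $m\le N^{1-\epsilon}$. We have not determined the factor $e^{O(\kappa)}$, and the lower bounds do not identify an explicit family of interleavers.

## Appendix A: Proof of Proposition 1

Let $\mathbf y=\mathbf y(\mathbf f)$ with $\mathbf f$ as in the definition of $\mathcal Q$. Put $n=\lfloor m/4\rfloor$, and let $A$ be a constant to be chosen. If $n<A$, the zero pseudocodeword suffices.

Otherwise, let $\mathbf g=(n-A)\mathbf f+A\mathbf f^*$. This flow has value $n$ and zero mismatch, and it is at least $A/16$ on every edge. A feasible network flow problem with integral supplies and integral lower and upper edge bounds has an integral solution [16]. So there is an integral flow $\mathbf g'$ of value $n$ on each trellis with $\lfloor\mathbf g\rfloor\le\mathbf g'\le\lceil\mathbf g\rceil$. It satisfies $\|\Delta\mathbf g'\|_\infty\le32$.

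Lemma 1 gives an integral reduced flow $\mathbf z$ with $\Delta\mathbf z=-4\Delta\mathbf g'$. Extend it to a flow of value $0$. Its entries are bounded by a constant that does not depend on $A$. We can therefore fix $A$ so that $4(A/16-1)\ge\|\mathbf z\|_\infty$, and then $4\mathbf g'+\mathbf z\ge0$.

Add $m-4n$ copies of the all-zero path in each trellis to $4\mathbf g'+\mathbf z$. The result is a nonnegative integral flow $\mathbf g''$ of value $m$, with zero mismatch and $\|\mathbf g''-m\mathbf f\|_\infty=O(1)$. Take $\boldsymbol\omega=\mathbf y(\mathbf g'')/m$. ∎

## Appendix B: Proof of Lemma 3

We first show that a nonnegative vector can be paired up after adding a vector with small entries.

**Lemma 5.** *Let $n\ge3$, $\mathbf d\in\mathbb R^n_{\ge0}$, and $\eta=\|\mathbf d\|_\infty$. There are a vector $\mathbf e\ge0$, with $\|\mathbf e\|_1=\eta$ and $\|\mathbf e\|_\infty=\eta/(n-1)$, and nonnegative weights on the pairs $i<j$, such that for every $l$:*

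- *the pairs containing $l$ have total weight $d_l+e_l$;*
- *the pairs with $i\le l\le j$ have total weight at most $4\eta$.*

*Proof.* Let $\mathbf e$ vanish at one index where $\mathbf d$ is largest, and equal $\eta/(n-1)$ elsewhere. Put $\mathbf v=\mathbf d+\mathbf e$ and $V_l=v_1+\dots+v_l$. Then $v_l\le2\eta$. Since $n\ge3$, we also have $v_l\le V_n-v_l$.

Define $x_l=\min\{V_l,\,V_n-V_l,\,2\eta\}$, so that $x_0=x_n=0$. We claim that
$$
|x_l-x_{l-1}|\le v_l\le x_{l-1}+x_l. \tag{6}
$$
The first inequality holds because each term of the minimum changes by at most $v_l$. For the second, either one of $x_{l-1},x_l$ is at least $v_l$, or their sum is $V_{l-1}+V_n-V_l=V_n-v_l$.

Now scan $l=1,\dots,n$. On arrival at $l$, pairs of total weight $x_{l-1}$ are open. Close weight $(v_l+x_{l-1}-x_l)/2$ of them at $l$, and then open new pairs of weight $(v_l+x_l-x_{l-1})/2$. This is possible by (6), and both assertions follow. ∎

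Call a vector on the links a *demand*. It has *type I* if it is supported on the information links and is either nonnegative or nonpositive. It has *type P* if it is supported on the patch links and is nonnegative. Below, $p$ stands for both $1$ and $\infty$.

**Lemma 6.** *There is a constant $c_1\ge\max\{c_0,1\}$ such that, in each of the following cases, there is a reduced flow $\mathbf z\ge0$ with the stated properties.*

1. *If $\mathbf d$ has type I, then $\mathbf d-\Delta\mathbf z=\mathbf d'+\mathbf d''$, where $\mathbf d'$ has type I, $\mathbf d''$ has type P, and*
$$
\|\mathbf d'\|_1\le\|\mathbf d\|_1,\qquad\|\mathbf d'\|_\infty\le\tfrac12\|\mathbf d\|_\infty,\qquad\|\mathbf d''\|_p,\ \|\mathbf z\|_p\le c_1\|\mathbf d\|_p.
$$
2. *If $\mathbf d$ has type P and $M$ is an integer with $2\le M<N_{\rm c}/2$, then $\mathbf d-\Delta\mathbf z=-\mathbf e$, where $\mathbf e$ has type P, and*
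$$
\|\mathbf e\|_1\le\|\mathbf d\|_1,\quad\|\mathbf e\|_\infty\le\|\mathbf d\|_\infty/M,\quad\|\mathbf z\|_1\le c_1M\|\mathbf d\|_1,\quad\|\mathbf z\|_\infty\le c_1\|\mathbf d\|_\infty.
$$
3. *If $\mathbf e$ has type P, then $-\mathbf e-\Delta\mathbf z$ is the sum of two demands of type I and one of type P. These three demands and $\mathbf z$ have $p$-norm at most $c_1\|\mathbf e\|_p$.*

*Proof.* 1) Work in $C_{\rm a}$ if $\mathbf d\ge0$ and in $C_{\rm b}$ if $\mathbf d\le0$. Split each residue class of positions modulo $7$ into blocks of three to five consecutive members. Apply Lemma 5 to $|\mathbf d|$ on each block, and let $\mathbf z$ be the weighted sum of the corresponding pair codewords.

Up to sign, the added vectors make up $\mathbf d'$. The parity values of $\mathbf z$ on the patch links make up $\mathbf d''$. A block spans at most $29$ sections, a section lies in at most seven spans, and the block maxima sum to at most $\|\mathbf d\|_1$. This gives the bounds.

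2) Do the same in $C_{\rm c}$, splitting each residue class modulo $2$ into blocks of $M+1$ to $2M+1$ consecutive members. A block spans at most $4M+1$ sections, and a section lies in at most two spans.

3) For each patch link $l$, take a basic codeword with a parity one at $l$, with weight $e_l$. Let $\mathbf z$ be the sum. Its parity value at $l$ is at least $e_l$, so $-\mathbf e-\Delta\mathbf z$ is nonnegative on the patch links. On the information links, split this vector into its positive and negative parts. The bounds hold because basic codewords span four sections. ∎

Say that $\mathbf d$ has *level* $\xi$ if $\|\mathbf d\|_1\le1$ and $\|\mathbf d\|_\infty\le e^\xi/N$. Put
$$
\alpha=10c_1^2,\qquad\Lambda=\ln(3\alpha\kappa),\qquad F(\xi)=\sqrt{2\Lambda\xi}.
$$
By (1),
$$
F(\ln N)=\kappa\sqrt{\Lambda\ln\kappa}=\kappa\ln\kappa+O(\kappa). \tag{7}
$$

**Lemma 7.** *Let $0\le\xi\le\ln N$. For every demand $\mathbf d$ of level $\xi$ and of type I or P, there is a reduced flow $\mathbf z\ge0$ with $\Delta\mathbf z=\mathbf d$ and*
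$$
\begin{aligned}
\|\mathbf z\|_1&\le4c_1e^{F(\xi)},&\|\mathbf z\|_\infty&\le4c_1e^\xi/N&&\text{for type P},\\
\|\mathbf z\|_1&\le\alpha\kappa e^{F(\xi)},&\|\mathbf z\|_\infty&\le\alpha e^\xi/N&&\text{for type I}.
\end{aligned}
$$

*Proof.* We use induction on $\lceil\xi/\ln2\rceil$. For $\xi\le2\Lambda$ we have $\xi\le F(\xi)$, and part 2 of Lemma 1 suffices.

Let $\xi>2\Lambda$ and write $F=F(\xi)$, so that $2\Lambda<F<\xi$. The function $F(\cdot)$ is concave, and its derivative at $\xi$ is $\Lambda/F\ge\Lambda/F(\ln N)\ge1/\kappa$. Consequently,
$$
e^{F(\xi-F)}\le\frac{e^F}{3\alpha\kappa},\qquad e^{F(\xi-\ln2)}\le2^{-1/\kappa}e^F\le\Bigl(1-\frac1{2\kappa}\Bigr)e^F. \tag{8}
$$

*Type P.* Apply part 2 of Lemma 6 with $M=\lceil e^F\rceil$, which is $N^{o(1)}$ by (7). Then apply part 3. The two flows together have $1$-norm at most $3c_1e^F$ and $\infty$-norm at most $2c_1e^\xi/N$.

Three demands remain, each equal to $c_1$ times a demand of level $\xi-F$. Apply the induction hypothesis to them, using the weaker type I bounds for all three. By (8), the resulting flows have total $1$-norm at most $c_1e^F$. Their total $\infty$-norm is at most $3c_1\alpha e^{\xi-F}/N\le c_1e^\xi/N$. This proves the type P bounds at level $\xi$.

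*Type I.* Apply part 1 of Lemma 6. The demand $\mathbf d'$ has level $\xi-\ln2$, and $\mathbf d''/c_1$ has type P and level $\xi$. By the case just proved, the induction hypothesis, and (8), the total flow satisfies
$$
\|\mathbf z\|_1\le c_1+4c_1^2e^F+(\alpha\kappa-\alpha/2)e^F\le\alpha\kappa e^F
$$
and
$$
\|\mathbf z\|_\infty\le(c_1+4c_1^2+\alpha/2)\,e^\xi/N\le\alpha e^\xi/N.\qquad∎
$$

To prove Lemma 3, let $\mathbf z_0$ be the patch codeword with input $1+D^{2L}$. Then $\mathbf y(\mathbf z_0)=\mathbf 1_S$ with $|S|=L$, and $\Delta\mathbf z_0$ is a type P demand consisting of two ones.

Apply part 3 of Lemma 6 with $\mathbf e=\Delta\mathbf z_0$. Each of the three remaining demands is $2c_1$ times a demand of level $\ln N$. Lemma 7 therefore yields $\mathbf z\ge0$ with
$$
\Delta(\mathbf z_0+\mathbf z)=0,\qquad\|\mathbf z\|_\infty=O(1),\qquad\|\mathbf z\|_1=O\bigl(\kappa e^{F(\ln N)}\bigr).
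$$
Put $\mathbf r=\mathbf y(\mathbf z)$. The lemma follows from (4) and (7). ∎

## Appendix C: Proof of Lemma 4

Let $k$ be the largest integer with
$$
k^2\bigl(\tfrac12\ln k+72\bigr)\le\ln N. \tag{9}
$$
Comparison with (1) gives $k=\kappa(1-O(1/\ln\kappa))$. Hence $k\ln k=\kappa\ln\kappa-O(\kappa)$ and $\ln N=O(k^2\ln k)$.

A *stage of order $j$* is a walk, possibly of length zero, consisting of the following parts in this order:

- at most $58k$ turbo edges;
- at most one patch link;
- at most $k^{j-1}$ patch chain edges, all in one direction;
- at most one patch link.

A walk in $G$ or $\tilde G$ is *admissible* if it is nonbacktracking and is a concatenation of stages of orders $k+1,k,\dots,1$, each of which ends at a turbo vertex or at the end of the walk. An admissible walk meets at most $60k^2$ turbo vertices and traverses links at most $60k^2$ times. Admissible walks in $\tilde G$ project to admissible walks in $G$.

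We show that $\tilde H$ contains many admissible walks, while $G$ has few between any two given vertices.

**Lemma 8.** *At least $k^k$ admissible walks in $\tilde H$ start at each vertex of $\tilde H$.*

*Proof.* We claim the following for $0\le j\le k$. Every nonbacktracking walk in $\tilde H$ that ends at a turbo vertex has at least $k^j$ nonbacktracking continuations in $\tilde H$ made of stages of orders $j,\dots,1$, each stage ending as required above. For $j=0$, take the empty continuation.

Let $j\ge1$. By part 1 of Lemma 2, the walk can be continued without backtracking along $57k+1$ active turbo edges. By part 3, at least $k$ of the $57k$ intermediate positions offer a third active edge. We count the continuations that leave by such an edge.

- If it is a turbo edge, end the stage after it. Induction gives $k^{j-1}$ continuations.
- If it is a patch link leading to a run of at least $k^{j-1}$ edges, stop after any one of the first $k^{j-1}$ edges of the run. This gives $k^{j-1}$ continuations.
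- If it is a patch link leading to a shorter run, follow the run and the link at its other end, and end the stage there. Induction gives $k^{j-1}$ continuations.

Continuations that leave at different positions are distinct, which proves the claim.

For a turbo starting vertex, use the claim with $j=k$. From a patch vertex, follow its run in one direction. Either we can take $k^k$ steps along it, and the initial segments are the required walks, or we reach a turbo vertex by a stage of order $k+1$ and use the claim. ∎

Encode a walk by a word in four letters: forward along the chain, backward along the chain, information link, and patch link. A word and a starting vertex determine at most one walk.

The words of the stages of order $j$ lie in a set that does not depend on the interleavers and has size at most
$$
3^{58k+1}\cdot4\,(2k^{j-1}+1)\le e^{70k}k^{j-1}.
$$
By (9), the words of admissible walks thus lie in a fixed set $\mathcal W$ with
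$$
|\mathcal W|\le e^{70k(k+1)}k^{k(k+1)/2}\le Ne^{-k^2}.
$$

Divide the $k+1$ orders into ten consecutive groups of size at most $\lceil(k+1)/10\rceil$. This cuts an admissible walk into ten *segments*. The words of segments lie in a fixed set $\mathcal W'$ with
$$
|\mathcal W'|\le10\,(e^{70k}k^k)^{\lceil(k+1)/10\rceil}\le N^{1/5+o(1)}\le N^{1/4}.
$$
All words in $\mathcal W$ and $\mathcal W'$ have length at most $3k^k$. Put $T=4k^{k+1}$, which is $N^{o(1)}$.

The *cycle rank* of a connected graph is its number of edges minus its number of vertices plus one.

**Lemma 9.** *Fix a vertex of $G$ and words of total length less than $T$. The probability that these words define walks from that vertex whose union has cycle rank at least $s$ is at most $(36T^3/N)^s$.*

*Proof.* Follow the words in turn, revealing the far end of a link when it is first traversed. Call this step *bad* if the far end is within distance $T$, along its chain, of a vertex visited earlier.

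Given the past, the far end is uniform on at least $K/2-T\ge K/4$ vertices, of which at most $T(2T+1)$ make the step bad. There are at most $T$ such steps. So the probability of at least $s$ bad steps is at most $\binom Ts(12T^2/K)^s\le(36T^3/N)^s$.

Deleting the links from the final union leaves intervals of chains, each with at most $T$ vertices. The cycle rank equals the number of links minus the number of intervals plus one. Every interval other than the initial one is first entered by a newly revealed link. Every other newly revealed link lands in an interval visited earlier, and is therefore bad. Hence the number of bad steps is at least the cycle rank. ∎

**Lemma 10.** *With probability at least $1-N^{-1/5}$, there are at most $k^{48}$ admissible walks in $G$ with any given starting and ending vertices.*

*Proof.* The graph $G$ has at most $2N$ vertices. By Lemma 9, the probability that some $k$ walks with a common start and words in $\mathcal W$ have a union of cycle rank at least $k-1$ is at most
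$$
2N\,(Ne^{-k^2})^k\,(36T^3/N)^{k-1}\le e^{-k^3+O(k^2\ln k)}.
$$
The probability that some three walks with a common start and words in $\mathcal W'$ have a union of cycle rank at least $2$ is at most
$$
2N\cdot N^{3/4}\,(36T^3/N)^2=N^{-1/4+o(1)}.
$$
The sum of these is at most $N^{-1/5}$. Assume that neither situation occurs.

Suppose that a nonbacktracking walk has both ends in a connected subgraph but is not contained in it. Adding the walk then raises the cycle rank. Otherwise its new edges would form pendant trees, from which it could not return.

Fix vertices $g,g'$. Choose admissible walks from $g$ to $g'$ one at a time, each not contained in the union of the earlier ones. Every walk after the first raises the cycle rank, so fewer than $k$ are chosen. Their union contains all admissible walks from $g$ to $g'$, and it has at most $60k^3$ turbo vertices. Each of the nine cut points between segments is one of these vertices or $g'$. There are thus at most $(60k^3+1)^9$ choices of cut points.

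The same selection, applied to the segments between two given vertices, stops after at most two walks. Their union contains all such segments and has cycle rank at most $1$. If it is a tree, the segment is unique. Otherwise its cycle contains a link, because the chains are paths. A nonbacktracking walk with given ends in a graph with one cycle is determined by its net number of crossings of that link. This number lies between $-60k^2$ and $60k^2$.

The number of admissible walks from $g$ to $g'$ is therefore at most
$$
(60k^3+1)^9(120k^2+1)^{10}\le k^{48}.\qquad∎
$$

We now prove Lemma 4. Assume the conclusion of Lemma 10, and let $\boldsymbol\omega$ be a nonzero pseudocodeword of any degree $m$. By part 4 of Lemma 2, some vertex $g$ of $G$ has at least $m\|\boldsymbol\omega\|_\infty$ lifts in $\tilde H$. By Lemma 8, at least $k^km\|\boldsymbol\omega\|_\infty$ admissible walks in $\tilde H$ start at these lifts.

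A walk in $\tilde G$ is determined by its projection and its last vertex. So at most $k^{48}$ of these walks end at any one vertex of $\tilde H$. Using part 4 of Lemma 2 again,
$$
k^km\|\boldsymbol\omega\|_\infty\le58\,k^{48}m\|\boldsymbol\omega\|_1.
$$
Since $k^{k-48}/58\ge(\kappa/c)^\kappa$, the required inequality holds at every vertex of $\mathcal Q$. It extends to all of $\mathcal Q$, because $\|\cdot\|_1$ is linear there and $\|\cdot\|_\infty$ is convex. ∎

## Appendix D: Proof of Proposition 3

The first inequality holds because $h_{\min}\le d_{\min}$. For the second, we may assume that $\delta$ is below a small constant. Put $h=\lfloor\delta N\rfloor$.

Suppose that a nonzero pseudocodeword has support size at most $h$, and let $H\subseteq G$ be the projection of its active subgraph. Let $H$ have $n_1$ information links and $n_2$ patch links, and put $n=n_1+n_2$. The patch chain edges of $H$ correspond to coordinates in the support, so there are at most $h$ of them. Hence $n_1\le h$, $n_2\le2h$, and $1\le n\le9\delta K$.

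The chain edges of $H$ form maximal intervals, say $r_1$ in the turbo chains and $r_2$ in the patch chains. Each interval is a union of projected events or runs. By Lemma 2,
$$
r_1\le n_1,\qquad3r_1\le2n_1+n_2,\qquad2r_2\le n_2. \tag{10}
$$
Moreover, successive link ends in a turbo interval are at most $28$ sections apart.

Fix $n_1,n_2,r_1,r_2$. We count the possible sets of link ends, using $\binom ab\le a^b/b!\le e^n(a/n)^b$.

- *Turbo chains.* List the at most $2n$ link ends in order. For each, record its kind, and either that it is first in its interval or its distance from the preceding one. Then give the positions of the $r_1$ first ends. There are at most $60^{2n}\binom{2K}{r_1}$ possibilities.
- *Patch chains.* Record which of the $n_2$ ends are first in their intervals, and the positions of these. The other $n_2-r_2$ ends are given by positive gaps, measured in chain edges, whose sum is at most $h$. There are at most $2^n\binom{2K}{r_2}\binom h{n_2-r_2}$ possibilities.

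The probability that the interleavers match given sets of ends to each other is at most
$$
\binom K{n_1}^{-1}\binom{N_{\rm c}}{n_2}^{-1}\le(2n/K)^n.
$$
The probability that some $H$ has the given parameters is therefore at most
$$
c^n\,(n/K)^{n_1-r_1}(h/K)^{n_2-r_2}\le c^n(9\delta)^{\,n-r_1-r_2},
$$
where both exponents on the left are nonnegative by (10). Also by (10),
$$
n-r_1-r_2\ge\frac{n_1-n_2}3+\frac{n_2}2\ge\frac n6.
$$
Summing over the parameters gives
$$
\Pr(h_{\min}\le\delta N)\le\sum_{n\ge1}(n+1)^3c^n(9\delta)^{\lceil n/6\rceil}=O(\delta).\qquad∎
$$
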